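# A short proof of the $d^{1/4}$ KL guarantee for the Langevin double midpoint method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang (2025) showed that a deterministic double midpoint discretization of the underdamped Langevin diffusion reaches KL error $\varepsilon^2$ after $\widetilde O(\kappa^{5/4}d^{1/4}/\varepsilon^{1/2})$ gradient queries. His proof combines an anticipative Girsanov theorem, a Rényi warm start and the shifted composition framework. We give a short proof that needs none of them. Both midpoints lie in the first half of a step, so the scheme has an explicit adapted interpolation and the classical Girsanov theorem applies. The argument gives the same rate for the same algorithm, and requires only a log-Sobolev inequality and a bounded, Frobenius-Lipschitz Hessian.

## 1 Introduction

A standard way to sample from $\pi\propto e^{-V}$ on $\mathbb R^d$ is to discretize the underdamped Langevin diffusion

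$$
dX_t=P_t\,dt,\qquad dP_t=\{-\gamma P_t-\nabla V(X_t)\}\,dt+\sqrt{2\gamma}\,dB_t, \tag{ULD}
$$

which leaves $\boldsymbol\pi=\pi\otimes N(0,I_d)$ invariant. We study the double midpoint scheme of [Zha25]. Put

$$
\mathcal E_1(t)=e^{-\gamma t},\quad \mathcal E_2(t)=\int_0^t\mathcal E_1,\quad \mathcal E_3(t)=\int_0^t\mathcal E_2,\quad \xi_t=\sqrt{2\gamma}\int_0^t\mathcal E_2(t-s)\,dB_s .
$$

A step of length $h$ from $(x,p)$ first predicts the position at the times $\tau_-=h/3$ and $\tau_+=h/2$:

$$
X^\pm=x+\mathcal E_2(\tau_\pm)\,p-\mathcal E_3(\tau_\pm)\nabla V(x)+\xi_{\tau_\pm}. \tag{1.1}
$$

It then moves to

$$
\begin{aligned}
X_h&=x+\mathcal E_2(h)\,p-\mathcal E_3(h)\nabla V(X^-)+\xi_h,\\
P_h&=\mathcal E_1(h)\,p-\mathcal E_2(h)\nabla V(X^+)+\sqrt{2\gamma}\int_0^h\mathcal E_1(h-s)\,dB_s .
\end{aligned}\tag{DM–ULMC}
$$

Each step uses three gradients. Let $\boldsymbol\mu_{nh}$ be the law after $n$ steps. The main theorem of [Zha25], Theorem 21 there, says that $\mathsf{KL}(\boldsymbol\mu_{Nh}\,\|\,\boldsymbol\pi)\le\varepsilon^2$ for $N=\widetilde O(\kappa^{5/4}d^{1/4}/\varepsilon^{1/2})$, when $V$ is strongly convex with condition number $\kappa$ and its third derivative is suitably bounded. We reprove it, including the dependence on the third derivative, as Theorem 5.

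### 1.1 Related work

**Midpoint methods.** Randomized midpoints were introduced in [SL19], and Wasserstein bounds of order $d^{1/4}$ for a deterministic midpoint appear in [SZ21, PW24]. More recently, [CCLZ26] obtained the rate $\kappa^{5/4}d^{1/4}/\varepsilon^{1/2}$ in $W_2$ for a single midpoint scheme, with no bound on the third derivative. For variants of Hamiltonian Monte Carlo, [CDMS23] proves second-order entropy bounds, and [ZAC26] proves a $d^{1/4}$ Rényi bound by shifted composition and a two-stage analysis. The latter already derives a Gaussian chaos tail bound from a Frobenius-Lipschitz Hessian. These results concern other algorithms. The only proof we know of the KL guarantee for (DM–ULMC) is the original one.

**The original proof.** In [Zha25], each step is interpolated by a process that satisfies two endpoint constraints. This process is defined implicitly and anticipates the noise. Its analysis requires a fixed point argument, Malliavin derivatives and a Carleman–Fredholm determinant. A first phase then produces a Rényi warm start, which transfers assumed tail bounds for a Gaussian chaos to the iterates. The conclusion comes from the Harnack inequality and the KL local error theorem of [ACZ25]. We keep the idea of matching the two endpoint constraints, and the cancellation that singles out $h/3$ and $h/2$.

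**Girsanov couplings and entropy.** Treating the mean and the fluctuation of the local error separately in a KL bound is the idea of [AC24, ACZ25]. The time remaining after a midpoint is exploited, in the overdamped case, in [AC24, Lemma 6.2]. Our cubic shifts are of the kind used by Guillin and Wang [GW12]. Spreading centered increments over the remaining time appears in the entropic central limit theorem of [EMZ20]. Lemma 4 is a form of the Otto–Villani argument [OV00], and bounding discretization errors by the current KL divergence follows [VW19]. For entropy decay of (ULD) itself, see [Vil09] and the sharper results of [Lu26, LL26].

### 1.2 Approach

The proof rests on three observations.

1. The gradients used in a step are known at time $h/2$, so the second half of the step can be used to reach the correct endpoint. The algorithm is therefore (ULD) with an extra *adapted* force. This force has a centered part of mean square $dh^3$ and a remainder of mean square about $dh^4$.
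2. Girsanov's theorem would charge $dh^3$ per unit time for the centered part. If each of its increments is instead undone gradually, the increments add orthogonally and the charge drops to $dh^4\log(e/h)$.
3. The same shift lets us replace the initial law by any other, at the cost of a squared Wasserstein distance. Under a log-Sobolev inequality, a small move toward $\boldsymbol\pi$ gains more than it costs. This gives contraction.

### 1.3 Contributions

- We prove [Zha25, Theorem 21] using only Itô calculus and the classical facts listed in §2.
- The proof works under weaker hypotheses. A log-Sobolev inequality replaces strong convexity, no chaos tail bound is used, and the initial law only needs finite KL divergence. It covers every accuracy $\varepsilon\le\sqrt d$ and every friction $\gamma\asymp\sqrt\beta$.

### 1.4 Organization

§2 fixes the assumptions. §3 proves a KL bound for (ULD) with an adapted force, and §4 puts (DM–ULMC) in that form. §5 proves the main theorem. Two short moment estimates are in Appendix A.

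## 2 Preliminaries

**Notation.** We work on a filtered probability space with an $(\mathscr F_t)$-Brownian motion $B$. Adapted processes are taken to be progressively measurable. We write $|\cdot|$ for the Euclidean norm and $\|Y\|=(\mathbb E|Y|^2)^{1/2}$. For random vectors, $Y=Y'+O(r)$ means $\|Y-Y'\|\lesssim r$. All constants depend only on upper and lower bounds for $\gamma/\sqrt\beta$. A tilde on $O$ or $\Theta$ hides logarithmic factors.

**Assumption 1 (Smoothness).** *The potential $V$ is $C^2$, and for all $x,y$,*

$$
\|\nabla^2V(x)\|_{\rm op}\le\beta,\qquad \|\nabla^2V(x)-\nabla^2V(y)\|_{\rm F}\le\beta_H|x-y| .
$$

**Assumption 2 (Log-Sobolev inequality).** *For some $\alpha\in(0,\beta]$ and all $\mu$,*

$$
\mathsf{KL}(\mu\,\|\,\pi)\le\frac1{2\alpha}\,\mathbb E_\mu\Big|\nabla\log\frac{d\mu}{d\pi}\Big|^2 .
$$

We call this inequality LSI($\alpha$) and set $\kappa=\beta/\alpha$. The hypotheses of [Zha25, Theorem 21] imply both assumptions. There $\beta_H=\sup_x\sup_{|y|\le1}\|\nabla^3V(x)[y]\|_{\rm F}$, which is a Frobenius-Lipschitz constant for the Hessian. Also $\nabla^2V\succeq\alpha I_d$ gives LSI($\alpha$) by the Bakry–Émery criterion [BGL14].

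**Normalization.** Multiplying position and time by $\sqrt\beta$ preserves KL divergences and the form of (DM–ULMC). It replaces $(\alpha,\beta,\beta_H,\gamma,h)$ by $(1/\kappa,\,1,\,\beta_H/\beta^{3/2},\,\gamma/\sqrt\beta,\,\sqrt\beta h)$. Except in the statement of Theorem 5, we therefore take

$$\beta=1,\qquad \gamma\asymp1,\qquad \alpha\le1 .$$

By tensorization, $\boldsymbol\pi$ then satisfies LSI($\alpha$). For a law $\boldsymbol\mu$ of $(x,p)$, define

$$
K(\boldsymbol\mu)=\mathsf{KL}(\boldsymbol\mu\,\|\,\boldsymbol\pi),\qquad
J(\boldsymbol\mu)=\mathbb E_{\boldsymbol\mu}\,\mathsf{KL}\big(\operatorname{law}(p\mid x)\,\|\,N(0,I_d)\big).
$$

By the chain rule, $K$ is the sum of $J$ and the divergence of the position marginal from $\pi$. In particular $J\le K$.

**General facts.** Besides the chain rule, data processing and weak lower semicontinuity of KL, we use the following.

- The Donsker–Varadhan inequality: $\mathbb E_\mu f\le\mathsf{KL}(\mu\,\|\,\rho)+\log\mathbb E_\rho e^f$.
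- Talagrand's inequality [Tal96]: $W_2^2(\mu,N(0,I_d))\le2\,\mathsf{KL}(\mu\,\|\,N(0,I_d))$.
- Let $\rho\propto e^{-U}$ satisfy LSI($\alpha$), with $\nabla^2U$ bounded. Let $\rho_t$ be the law of the overdamped diffusion $dY_t=-\nabla U(Y_t)\,dt+\sqrt2\,dB_t$, and suppose $\mathsf{KL}(\rho_0\,\|\,\rho)<\infty$. Then

$$
\begin{aligned}
\mathsf{KL}(\rho_t\,\|\,\rho)&\le e^{-2\alpha t}\,\mathsf{KL}(\rho_0\,\|\,\rho),\\
W_2^2(\rho_0,\rho_t)&\le t\,\{\mathsf{KL}(\rho_0\,\|\,\rho)-\mathsf{KL}(\rho_t\,\|\,\rho)\}.
\end{aligned}\tag{2.1}
$$

Both bounds in (2.1) hold because KL decreases at a rate equal to the relative Fisher information. That quantity dominates $2\alpha\,\mathsf{KL}$ and also the squared $W_2$-speed of $\rho_t$. See [OV00] and [AGS08, §11.2].

## 3 Girsanov's theorem with a shift

We say that $Z=(X,P)$ *has force* $u$ on $[0,T]$ if $Z$ and $u$ are adapted, $\int_0^T\|u_t\|^2dt<\infty$, and

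$$
dX_t=P_t\,dt,\qquad dP_t=\{-\gamma P_t-\nabla V(X_t)+u_t\}\,dt+\sqrt{2\gamma}\,dB_t .
$$

### 3.1 Warm-up: no shift

The first bound is standard; compare [Leh13].

**Lemma 1.** *If $Z$ has force $u$ on $[0,T]$, then*

$$
K(\operatorname{law}Z_T)\le K(\operatorname{law}Z_0)+\frac1{4\gamma}\int_0^T\|u_t\|^2\,dt .
$$

**Proof.** Let $\mathbf W$ be Wiener measure and $\tilde B_t=B_t+(2\gamma)^{-1/2}\int_0^tu_s\,ds$. Since $\nabla V$ is Lipschitz, (ULD) has a pathwise solution map. This map sends $(Z_0,\tilde B)$ to $Z_T$ and pushes $\boldsymbol\pi\otimes\mathbf W$ forward to $\boldsymbol\pi$. Data processing and the chain rule give

$$
K(\operatorname{law}Z_T)\le K(\operatorname{law}Z_0)+\mathsf{KL}\big(\operatorname{law}(Z_0,\tilde B)\,\|\,\operatorname{law}(Z_0)\otimes\mathbf W\big).
$$

Suppose first that $\int_0^T|u_t|^2dt$ is bounded. Girsanov's theorem gives a measure $\mathbf Q$, equal to the underlying measure $\mathbf P$ on $\mathscr F_0$, under which $\tilde B$ is an $(\mathscr F_t)$-Brownian motion. The last term is then at most $\mathsf{KL}(\mathbf P\,\|\,\mathbf Q)=\frac1{4\gamma}\int_0^T\|u_t\|^2dt$. In general, switch $u$ off in the definition of $\tilde B$ once $\int_0^t|u_s|^2ds$ reaches $n$. Then let $n\to\infty$ and use lower semicontinuity. ∎

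### 3.2 Centered forces cost less

Only the endpoint $Z_T$ matters, so we may change the path before applying Lemma 1.

**Theorem 2.** *Let $T\le1$ be a positive integer multiple of $h$, and let $Z$ have force $a+b$ on $[0,T]$. Suppose that $a$ is adapted, $\|a_t\|\le\sigma$, and $\mathbb E[a_t\mid\mathscr F_{kh}]=0$ for $t\in[kh,(k+1)h)$. Then for every law $\boldsymbol\nu$,*

$$
K(\operatorname{law}Z_T)\le K(\boldsymbol\nu)+C\Big\{\frac{W_2^2(\operatorname{law}Z_0,\boldsymbol\nu)}{T^3}+\int_0^T\|b_t\|^2\,dt+\sigma^2h\log\frac eh\Big\}.
$$

**Proof.** Assume the right side is finite. After adding independent randomness to $\mathscr F_0$, choose an $\mathscr F_0$-measurable $\Delta=(\Delta^x,\Delta^p)$ with $Z_0+\Delta\sim\boldsymbol\nu$ and $\|\Delta\|=W_2(\operatorname{law}Z_0,\boldsymbol\nu)$.

*The shift.* Consider the cubics

$$
\phi(t)=\Big(1+\frac{2t}T\Big)\Big(1-\frac tT\Big)^2\ \text{ on }[0,T],\qquad
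\psi_s(t)=(t-s)\Big(\frac{T-t}{T-s}\Big)^2\ \text{ on }[s,T].
$$

Both have a double zero at $T$. Moreover $(\phi,\phi')(0)=(1,0)$ and $(\psi_s,\psi_s')(s)=(0,1)$. Their derivatives of order $i=0,1,2$ satisfy $|\phi^{(i)}|\le6/T^2$ and $|\psi_s^{(i)}|\le4/(T-s)$. Put $\bar a_s=a_s\mathbb 1_{s<T-h}$ and

$$
R^i_t=\phi^{(i)}(t)\,\Delta^x+\psi_0^{(i)}(t)\,\Delta^p-\int_0^t\psi_s^{(i)}(t)\,\bar a_s\,ds,\qquad i=0,1,2 .
$$

Then $dR^0_t=R^1_t\,dt$ and $dR^1_t=(R^2_t-\bar a_t)\,dt$. The adapted process $(X+R^0,P+R^1)$ starts with law $\boldsymbol\nu$ and ends at $Z_T$. Its force is

$$
u_t=b_t+(a_t-\bar a_t)+R^2_t+\gamma R^1_t+\nabla V(X_t+R^0_t)-\nabla V(X_t).
$$

Since $\nabla V$ is $1$-Lipschitz and $a-\bar a$ is supported on the last step,

$$
\int_0^T\|u_t\|^2dt\lesssim\int_0^T\|b_t\|^2dt+\sigma^2h+\sum_{i=0}^2\int_0^T\|R^i_t\|^2dt. \tag{3.1}
$$

*Its cost.* For a bounded deterministic function $f$, the integrals of $f(s)a_s$ over different steps are martingale differences. Orthogonality, and Cauchy–Schwarz on each step, give

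$$
\Big\|\int_0^Tf(s)\,a_s\,ds\Big\|^2\le\sigma^2h\int_0^Tf(s)^2\,ds .
$$

Apply this to the integral in $R^i_t$, and exchange the order of integration:

$$
\int_0^T\|R^i_t\|^2dt\lesssim\frac{\|\Delta\|^2}{T^3}+\sigma^2h\int_0^{T-h}\!\!\int_s^T\frac{dt\,ds}{(T-s)^2}
=\frac{\|\Delta\|^2}{T^3}+\sigma^2h\log\frac Th .
$$

Substitute into (3.1) and apply Lemma 1 to the shifted process. ∎

## 4 Application to DM–ULMC

**Lemma 3 (Adapted interpolation).** *Let $h\le c$ for a small constant $c$. Let $(x,p)\sim\boldsymbol\mu$ be $\mathscr F_0$-measurable, with $K(\boldsymbol\mu)<\infty$. There is a process on $[0,h]$ that starts at $(x,p)$, ends at the output of (DM–ULMC), and has force $a+b$. Here $a$ is adapted, $\mathbb E[a_t\mid\mathscr F_0]=0$, and*

$$
\|a_t\|^2\lesssim dh^3,\qquad
\|b_t\|^2\lesssim\eta^2:=(1+\beta_H^2)\,dh^4+h^4K(\boldsymbol\mu)+h^2J(\boldsymbol\mu).
$$

**Proof.**

**Part (A): The interpolation.** Replace $\nabla V(X_t)$ in (ULD) by an adapted process $F_t$. The resulting process has force $\nabla V(X_t)-F_t$, and is given by

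$$
\begin{aligned}
X_t&=x+\mathcal E_2(t)\,p-\int_0^t\mathcal E_2(t-s)F_s\,ds+\xi_t,\\
P_t&=\mathcal E_1(t)\,p-\int_0^t\mathcal E_1(t-s)F_s\,ds+\sqrt{2\gamma}\int_0^t\mathcal E_1(t-s)\,dB_s .
\end{aligned}\tag{4.1}
$$

Its endpoint agrees with (DM–ULMC) provided that $\langle F\rangle_\pm=\nabla V(X^\pm)$, where

$$
\langle f\rangle_+=\int_0^h\frac{\mathcal E_1(h-s)}{\mathcal E_2(h)}\,f_s\,ds,\qquad
\langle f\rangle_-=\int_0^h\frac{\mathcal E_2(h-s)}{\mathcal E_3(h)}\,f_s\,ds .
$$

These two weights are probability densities on $[0,h]$. Up to factors $1+O(h)$, they equal $1/h$ and $2(h-s)/h^2$. This has two consequences.

First, their means are $\tau_\pm+O(h^2)$.

Second, their masses on the two intervals $[h/2,3h/4)$ and $[3h/4,h]$ are $(\frac14,\frac14)+O(h)$ and $(\frac3{16},\frac1{16})+O(h)$. For small $h$, the matrix with these rows has a bounded inverse. Hence there are deterministic step functions $w_\pm$, vanishing on $[0,h/2)$, with

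$$
|w_\pm|\lesssim1,\qquad\langle w_\pm\rangle_\pm=1,\qquad\langle w_\pm\rangle_\mp=0 .
$$

Let $H=\nabla^2V(x)$ and $L_t=\nabla V(x)+tHp$, and define

$$
F_t=L_t+\sum_\pm w_\pm(t)\,\{\nabla V(X^\pm)-\langle L\rangle_\pm\}.
$$

This satisfies both constraints. It is adapted because $X^\pm$ are $\mathscr F_{h/2}$-measurable.

**Part (B): One Taylor expansion.** Let $Y$ be either $X_t$, or $X^\pm$ with $t=\tau_\pm$. We claim that

$$
\nabla V(Y)=L_t+H\xi_t+O(\eta). \tag{4.2}
$$

Put $M=\sqrt{d+K(\boldsymbol\mu)}$. Lemma 6 gives $\|p\|+\|\nabla V(x)\|\lesssim M$. Also $\mathcal E_2(t)=t+O(h^2)$, $\mathcal E_3(t)\le h^2$ and $\|\xi_t\|^2\lesssim dh^3$. Thus (1.1) gives $\|\nabla V(X^\pm)\|\lesssim M$, and so $\|F_s\|\lesssim M$. By (1.1) and (4.1), in both cases

$$
Y=x+tp+\xi_t+O(h^2M).
$$

By Talagrand's inequality conditionally on $x$, we can couple $p$ with a standard Gaussian $G$, independent of $x$, so that $\|p-G\|^2\le2J(\boldsymbol\mu)$. We take $(x,p,G)$ independent of $B$. Then $v=tG+\xi_t$ is independent of $x$ and has law $N(0,sI_d)$ with $s\lesssim h^2$. Moreover $v=tp+\xi_t+O(\eta)$ and $Y=x+v+O(\eta)$. Therefore

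$$
\nabla V(Y)=\nabla V(x+v)+O(\eta)=\nabla V(x)+Hv+O(\eta)=L_t+H\xi_t+O(\eta).
$$

The middle equality is Lemma 7, applied conditionally on $x$. The other two use $\|\nabla^2V\|_{\rm op}\le1$. This proves (4.2).

**Part (C): The force.** The means computed in Part (A) give $\langle L\rangle_\pm=L_{\tau_\pm}+O(h^2M)$. Inserting this and (4.2) into the definition of $F$ yields

$$
\nabla V(X_t)-F_t=a_t+O(\eta),\qquad a_t:=H\Big(\xi_t-\sum_\pm w_\pm(t)\,\xi_{\tau_\pm}\Big).
$$

The process $a$ is adapted and centered given $\mathscr F_0$, and $\|a_t\|^2\lesssim dh^3$. Let $b$ be the remainder. ∎

## 5 Combining with the log-Sobolev inequality

### 5.1 Choosing the initial shift

It remains to choose $\boldsymbol\nu$ in Theorem 2. Set $D=\max\{\alpha K,J\}$, so that $\alpha K\le D\le K$.

**Lemma 4.** *If $K(\boldsymbol\mu)<\infty$ and $\lambda\ge1$, then some $\boldsymbol\nu$ satisfies*

$$
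K(\boldsymbol\nu)+\lambda W_2^2(\boldsymbol\mu,\boldsymbol\nu)\le K(\boldsymbol\mu)-\frac{D(\boldsymbol\mu)}{4\lambda}.
$$

**Proof.** Run the overdamped diffusion with target $\boldsymbol\pi$ from $\boldsymbol\mu$ for time $1/(2\lambda)$, and call the resulting law $\boldsymbol\nu$. By (2.1),

$$
K(\boldsymbol\nu)+\lambda W_2^2(\boldsymbol\mu,\boldsymbol\nu)\le\frac{K(\boldsymbol\mu)+K(\boldsymbol\nu)}2\le\frac{1+e^{-\alpha/\lambda}}2\,K(\boldsymbol\mu)\le\Big(1-\frac\alpha{4\lambda}\Big)K(\boldsymbol\mu).
$$

Alternatively, keep $x$ fixed and do the same to $\operatorname{law}(p\mid x)$ with target $N(0,I_d)$, which satisfies LSI($1$). Averaging over $x$ gives $J(\boldsymbol\nu)+\lambda W_2^2(\boldsymbol\mu,\boldsymbol\nu)\le(1-\frac1{4\lambda})J(\boldsymbol\mu)$, while $K-J$ is unchanged. Take the better of the two choices. ∎

### 5.2 The guarantee for DM–ULMC

We state the result in the original units.

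**Theorem 5.** *Suppose that Assumptions 1 and 2 hold, $\gamma\asymp\sqrt\beta$, and $K_0:=\mathsf{KL}(\boldsymbol\mu_0\,\|\,\boldsymbol\pi)<\infty$. There are constants $c,C>0$ such that, for all $h\le c/(\beta^{1/2}\kappa^{1/4})$ and $N\ge0$,*

$$
\mathsf{KL}(\boldsymbol\mu_{Nh}\,\|\,\boldsymbol\pi)\le Ce^{-c\alpha Nh/\sqrt\beta}\,K_0+\frac{C\,dh^4}\alpha\Big(\beta^3\log\frac e{\sqrt\beta\,h}+\beta_H^2\Big). \tag{5.1}
$$

*In particular, for every $0<\varepsilon\le\sqrt d$, we have $\mathsf{KL}(\boldsymbol\mu_{Nh}\,\|\,\boldsymbol\pi)\le\varepsilon^2$ with*

$$
h=\widetilde\Theta\Big(\frac{\varepsilon^{1/2}}{\beta^{1/2}\kappa^{1/4}d^{1/4}}\wedge\frac{\alpha^{1/4}\varepsilon^{1/2}}{\beta_H^{1/2}d^{1/4}}\Big),\qquad
N=\widetilde\Theta\Big(\frac{\kappa^{5/4}d^{1/4}}{\varepsilon^{1/2}}\vee\frac{\beta_H^{1/2}\kappa^{1/2}d^{1/4}}{\alpha^{3/4}\varepsilon^{1/2}}\Big).
$$

*The initial law enters $N$ only through a factor $\log(e+K_0/\varepsilon^2)$.*

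**Proof.** Normalize $\beta=1$. Write $K_n=K(\boldsymbol\mu_{nh})$ and $D_n=D(\boldsymbol\mu_{nh})$. Let $m=\lfloor1/h\rfloor$, so that $\frac12\le mh\le1$.

**1. A recursion.** Fix $n\ge0$ and $1\le j\le m$. Interpolate steps $n,\dots,n+j-1$ by Lemma 3, and note that $h^4K+h^2J\le(h^4/\alpha+h^2)D$. Apply Theorem 2 with $T=jh$ and $\sigma^2\asymp dh^3$, taking $\boldsymbol\nu$ from Lemma 4 with $\lambda=C/T^3\ge1$. For a constant $c_0\in(0,1]$, this gives

$$
K_{n+j}\le K_n-c_0\Big(\frac jm\Big)^3D_n+\frac\theta m\sum_{k=n}^{n+j-1}D_k+\delta, \tag{5.2}
$$

where

$$
\theta\asymp h^4/\alpha+h^2,\qquad \delta\asymp dh^4\Big(\log\frac eh+\beta_H^2\Big).
$$

The case $j=1$ shows inductively that every $K_n$ is finite, as Lemmas 3 and 4 require. Since $h\le c\,\alpha^{1/4}$, we can choose $c$ so that $\theta\le c_0/4$.

**2. Short times.** Drop the negative term in (5.2), and use $D_k\le K_k$ and $\theta\le\frac12$. Induction on $j$ gives

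$$
K_{n+j}\le2K_n+2\delta\qquad(0\le j\le m). \tag{5.3}
$$

**3. Long times.** Let $\bar K_i$ and $\bar D_i$ be the averages of $K_n$ and $D_n$ over the block $im\le n<(i+1)m$. Averaging (5.2) with $j=m$ over this block gives

$$
\bar K_{i+1}\le\bar K_i-c_0\bar D_i+\theta(\bar D_i+\bar D_{i+1})+\delta .
$$

The quantity $S_i=\bar K_i-\theta\bar D_i$ lies between $\bar K_i/2$ and $\bar K_i$, and $\bar D_i\ge\alpha S_i$. Hence

$$
S_{i+1}\le S_i-(c_0-2\theta)\bar D_i+\delta\le\Big(1-\frac{c_0\alpha}2\Big)S_i+\delta .
$$

It follows that $\bar K_i\lesssim e^{-c_0\alpha i/2}\bar K_0+\delta/\alpha$. By (5.3), $\bar K_0\le2K_0+2\delta$. If $N$ lies in block $i+1$, then $i\ge Nh-2$, and two applications of (5.3) give $K_N\le4\bar K_i+6\delta$. This proves (5.1) for $N\ge m$. For $N<m$ it follows directly from (5.3).

**4. Parameters.** Let $Q=(1+\beta_H^2)\,\kappa d/\varepsilon^2$, so that $Q\ge\kappa$. Take

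$$
h=c_1\big(Q\log(eQ)\big)^{-1/4},\qquad N=\Big\lceil\frac{C_1\kappa}h\log\Big(e+\frac{K_0}{\varepsilon^2}\Big)\Big\rceil .
$$

This step size is admissible for small $c_1$, and $\log(e/h)\le\log(e/c_1)\log(eQ)$. The second term of (5.1) is thus at most $Cc_1^4\log(e/c_1)\,\varepsilon^2$, which is below $\varepsilon^2/2$ for small $c_1$. The first term is below $\varepsilon^2/2$ for large $C_1$. Undoing the normalization gives the stated $h$ and $N$. ∎

Theorem 5 contains [Zha25, Theorem 21]. That theorem assumes the Rényi bound $\mathsf R_3(\boldsymbol\mu_0\,\|\,\boldsymbol\pi)\lesssim d\log\kappa$, which implies $K_0\lesssim d\log\kappa$. Its step size and iteration count have $\beta_H^2+\beta_{\rm eff}^2$ in place of $\beta_H^2$, where $\beta_{\rm eff}$ is a chaos tail parameter. Assumption 1 remains true when $\beta_H$ is increased, so those choices are covered as well. The path-level and Rényi estimates of [Zha25] are separate results, which we do not reprove.

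## Appendix A. Helper lemmas

Both lemmas use Assumption 1 with $\beta=1$. The first follows from the known sub-Gaussianity of the score [Che], whose proof we include.

**Lemma 6.** *For every $\boldsymbol\mu$, we have $\mathbb E_{\boldsymbol\mu}[\,|\nabla V(x)|^2+|p|^2\,]\le4K(\boldsymbol\mu)+3d$.*

**Proof.** The function $U(x,p)=V(x)+|p|^2/2$ has a $1$-Lipschitz gradient, so

$$
\langle v,\nabla U(z)\rangle-U(z)\le|v|^2/2-U(z-v).
$$

Exponentiating and integrating in $z$ gives $\mathbb E_{\boldsymbol\pi}e^{\langle v,\nabla U\rangle}\le e^{|v|^2/2}$. Averaging over $v\sim N(0,\frac12I_{2d})$ gives $\mathbb E_{\boldsymbol\pi}e^{|\nabla U|^2/4}\le2^d$. Now apply the Donsker–Varadhan inequality to $|\nabla U|^2/4$. ∎

**Lemma 7.** *For fixed $x$ and $v\sim N(0,sI_d)$,*

$$
\|\nabla V(x+v)-\nabla V(x)-\nabla^2V(x)\,v\|\le2\beta_H\,s\sqrt d .
$$

**Proof.** Mollification preserves Assumption 1, so by Fatou's lemma we may assume that $V$ is smooth. Write $v=W_s$ for a Brownian motion $W$. By Itô's formula, the vector on the left equals

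$$
\int_0^s\{\nabla^2V(x+W_r)-\nabla^2V(x)\}\,dW_r+\frac12\int_0^s\nabla\Delta V(x+W_r)\,dr .
$$

By the Itô isometry, the first term has mean square at most $\beta_H^2\int_0^s\mathbb E|W_r|^2\,dr=\beta_H^2s^2d/2$. Since $|\operatorname{tr}A|\le\sqrt d\,\|A\|_{\rm F}$, the Laplacian $\Delta V$ is $\beta_H\sqrt d$-Lipschitz. The second term therefore has norm at most $\beta_Hs\sqrt d/2$. ∎
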